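\documentclass[a4paper,11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Udet}{\mathcal{U}_{\mathrm{det}}}
\newcommand{\Hdet}{\mathcal{H}_{\mathrm{det}}}
\newcommand{\hp}{\widehat p}
\newcommand{\hg}{\widehat g}

\title{A short convergence proof for samplewise backpropagation in neural
networks driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Han
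and Xu on the mean square convergence of projected samplewise stochastic
gradient descent for fractional stochastic neural networks. One pathwise bound
on the reverse sweep shows that the sampled gradient is unbiased and has a
bounded second moment. The mean square error at iteration $k$, multiplied by
$k^2$, then grows by at most a constant per step, and summation gives the
theorem. The argument needs no initial phase, no induction over the iterations
and no Lipschitz bound on the gradient. The constants are explicit and
independent of the starting point, and the moment hypothesis of the original
theorem is shown to hold automatically.
\end{abstract}

\noindent\textbf{Keywords:} stochastic neural networks, fractional Brownian
motion, backpropagation, stochastic gradient descent

\section{Introduction}\label{sec:intro}

A residual network with noise injected at every layer is a controlled
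stochastic difference equation, and it can be trained by differentiating one
simulated trajectory at a time. \citet{archibald2024} analysed this samplewise
method for Brownian noise. \citet{hanxu2026} introduced fractional stochastic
neural networks (FSNNs), whose noise consists of increments of a fractional
Brownian motion with Hurst exponent $H\in(0,1)$. Their main result,
Theorem~5.8, concerns projected stochastic gradient descent (SGD) on a
$\mu$-strongly convex objective with steps $\eta_0/(k+1)$, $\eta_0>1/\mu$. For
a network of depth $N$ and layer step $h$, it states that
\begin{equation}\label{eq:target}
\EE\|u^K-u^*\|^2\le\frac{1+V_H(N)}{K}\Bigl(C_0+\frac{C_1}{h}\Bigr),
\end{equation}
where $V_H(N)$ measures the predictability of the noise. Their proof combines a
variance estimate with a Lipschitz bound on the gradient, waits until the steps
are small, applies a sequence lemma of the type of \citet{chung1954}, and
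absorbs the earlier iterates into the constants.

The order $1/K$ is classical for strongly convex SGD, and the closest earlier
proofs are of two kinds. The first kind treats the harmonic steps above by
induction. \citet{nemirovski2009} do so in the wider range $\eta_0>1/(2\mu)$.
\citet[Lemma~1]{rakhlin2012} start their induction from a separate estimate of
the initial distance, and they observe that a larger step constant is covered
by lowering the convexity constant. We use that observation. The second kind
designs the steps so that a weighted sum telescopes. \citet{lacoste2012} take
steps $2/(\mu(k+2))$ and weights $k(k+1)$. \citet[Theorem~4]{karimi2016} take
steps $(2k+1)/(2\mu(k+1)^2)$ and weights $k^2$, and \citet{gower2019} switch to
steps of the same form after an initial phase. These schedules differ from the
one in \eqref{eq:target}. The weight $k^2$ is also familiar from the usual
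proof of the approachability theorem of \citet{blackwell1956}; see
\citet[Chapter~7]{cesabianchi2006}.

The contribution of this work is a simplification, and neither the rate nor
the weight $k^2$ is new. On the optimisation side, we note that the weight
$k^2$ needs no specially designed steps. For harmonic steps with any
$\eta_0\ge1/\mu$, the mean square errors $a_k$ satisfy
\[
(k+1)^2a_{k+1}\le k^2a_k+\text{constant}\qquad\text{for every }k\ge0,
\]
because $(k+1)^2-2(k+1)\le k^2$. On the network side, one pathwise bound
justifies differentiation under the expectation and bounds the second moment of
the sampled gradient on the whole feasible set. Together these facts give
\eqref{eq:target} under fewer hypotheses. No result of the papers above is used
in the proof.

Sections~\ref{sec:prelim} and~\ref{sec:model} describe the noise and the
network. Section~\ref{sec:adjoint} defines the algorithm and proves the
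pathwise bound. Section~\ref{sec:analysis} proves the convergence theorem and
two corollaries, and Section~\ref{sec:conclusion} closes the paper.

Throughout, $N\ge1$, $h>0$ and $H\in(0,1)$ are fixed, and $T=Nh$. Layers are
indexed by $n$ and SGD iterations by $k$. We write $|\cdot|$ for Euclidean and
operator norms, $A^*$ for the transpose of a matrix $A$, and $b_x,b_u$ and so
on for partial derivatives.

\section{Preliminaries}\label{sec:prelim}

Let $B^H$ be a standard scalar fractional Brownian motion
\citep{mandelbrot1968}. The network is driven by the vector
$\xi=(\xi_0,\dots,\xi_{N-1})$ of normalised increments, and its predictability
is measured by $V_H(N)$:
\[
\xi_n:=h^{-H}\bigl(B^H_{(n+1)h}-B^H_{nh}\bigr),\qquad
V_H(N):=\max_{0\le n<N}\EE\Bigl[\bigl(\EE[\xi_n\mid\xi_0,\dots,\xi_{n-1}]\bigr)^2\Bigr].
\]
We use only that $V_H(N)\ge0$ and that each $\xi_n$ is standard normal. In
particular $\EE\xi_n^4=3$, and by H\"older's inequality every polynomial in
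$|\xi_0|,\dots,|\xi_{N-1}|$ is integrable, whatever the correlations are.

We also use two elementary facts about a nonempty closed convex set $C$ in a
Euclidean space. The nearest point projection onto $C$ is $1$-Lipschitz. If a
differentiable function $f$ attains its minimum over $C$ at $u^*$, then
$\langle\nabla f(u^*),u-u^*\rangle\ge0$ for all $u\in C$.

\section{Fractional Stochastic Neural Network}\label{sec:model}

This section recalls the model and the training problem of \citet{hanxu2026}.

\subsection{Forward Dynamics}

The parameter $u=(u_0,\dots,u_{N-1})$ belongs to $\Hdet:=(\R^p)^N$, with
\[
\langle u,v\rangle:=h\sum_{n=0}^{N-1}u_n\cdot v_n,\qquad
\|u\|^2:=\langle u,u\rangle.
\]
Gradients of functions on $\Hdet$ refer to this inner product. The feasible set
is $\Udet:=\mathcal U^N$, where $\mathcal U\subset\R^p$ is nonempty, closed and
convex. Starting from $X_0=x_0\in\R^d$, the states are
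\begin{equation}\label{eq:forward}
X_{n+1}=X_n+h\,b(n,X_n,u_n)+\sqrt h\,\sigma(n,X_n,u_n)\,\xi_n,
\qquad 0\le n<N,
\end{equation}
where $b$ and $\sigma$ take values in $\R^d$.

\subsection{Cost Functional and Training Problem}

Given a real terminal cost $\Phi$ and a real running cost $\ell$, set
\[
\mathcal L(u,\xi):=\Phi(X_N)+h\sum_{n=0}^{N-1}\ell(n,X_n,u_n),
\qquad J(u):=\EE\,\mathcal L(u,\xi).
\]
Training consists in minimising $J$ over $\Udet$.

\begin{assumption}[Regularity]\label{ass:reg}
The functions $b,\sigma,\ell,\Phi$ are continuously differentiable in $(x,u)$,
and each of $b_x,b_u,\sigma_x,\sigma_u,\ell_x,\ell_u,\Phi_x$ has norm at most
$L$ everywhere.
\end{assumption}

This is the first order part of Assumption~3.2 of \citet{hanxu2026}. It makes
the four functions grow at most linearly. For each $u$, the loss
$|\mathcal L(u,\xi)|$ is therefore bounded by a polynomial in the $|\xi_n|$,
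and $J(u)$ is finite.

\section{Adjoint Equation and Samplewise Algorithm}\label{sec:adjoint}

This section defines the sampled gradient and establishes the two properties of
it that the convergence proof needs.

\subsection{Samplewise Gradient Estimator}

Along a trajectory of \eqref{eq:forward}, put $\hp_N:=\Phi_x(X_N)$ and, for
$n=N-1,\dots,0$,
\begin{align}
\hp_n&:=\bigl(I+h\,b_x+\sqrt h\,\xi_n\sigma_x\bigr)^*\hp_{n+1}+h\,\ell_x,
\label{eq:p}\\
\hg_n&:=\bigl(b_u+h^{-1/2}\xi_n\sigma_u\bigr)^*\hp_{n+1}+\ell_u,
\label{eq:g}
\end{align}
with the derivatives taken at $(n,X_n,u_n)$. The samplewise gradient is
$\hg(u,\xi):=(\hg_0,\dots,\hg_{N-1})$. The first half of the next proof is
ordinary backpropagation \citep{rumelhart1986}, and the unbiasedness statement
is contained in Theorem~4.3 of \citet{hanxu2026}.

\begin{lemma}[Unbiasedness and boundedness]\label{lem:grad}
Under Assumption~\ref{ass:reg}, $J$ is continuously differentiable on $\Hdet$,
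and
\[
\EE\,\hg(u,\xi)=\nabla J(u)\quad\text{for all }u,\qquad
G^2:=\sup_{u\in\Udet}\EE\|\hg(u,\xi)\|^2<\infty.
\]
\end{lemma}

\begin{proof}
Fix $u$ and $\xi$. Define the remaining loss from layer $n$ by $\Psi_N:=\Phi$
and $\Psi_n(x):=Q_n(x,u_n)$, where
\[
Q_n(x,w):=h\,\ell(n,x,w)
+\Psi_{n+1}\bigl(x+h\,b(n,x,w)+\sqrt h\,\sigma(n,x,w)\,\xi_n\bigr).
\]
Differentiation in $x$ shows that $\nabla\Psi_n(X_n)$ obeys \eqref{eq:p}, so it
equals $\hp_n$. Differentiation in $w$ then gives
$\partial_wQ_n(X_n,u_n)=h\,\hg_n$. In the identity
$\mathcal L=h\sum_{j<n}\ell(j,X_j,u_j)+Q_n(X_n,u_n)$, the parameter $u_n$
enters only as the second argument of $Q_n$. Hence
$\partial\mathcal L/\partial u_n=h\,\hg_n$, which means that $\hg$ is the
gradient of the continuously differentiable function $\mathcal L(\cdot,\xi)$ on
$\Hdet$.

Put $r_n:=1+hL+\sqrt h\,L|\xi_n|$. By \eqref{eq:p} and \eqref{eq:g}, both
$1+|\hp_n|$ and $h|\hg_n|$ are at most $r_n(1+|\hp_{n+1}|)$. Since
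$|\hp_N|\le L$ and $r_n\ge1$, it follows that
\begin{equation}\label{eq:envelope}
\max_n|\hp_n|\le Z,\qquad \max_n h|\hg_n|\le Z,\qquad
Z:=(1+L)\,r_0r_1\cdots r_{N-1}.
\end{equation}
The variable $Z$ does not depend on $u$ and has moments of all orders. Thus
$G<\infty$, and dominated convergence allows us to differentiate
$J=\EE\,\mathcal L$ under the expectation, with a continuous derivative.
\end{proof}

\subsection{Training Procedure}

Let $\xi^{(0)},\xi^{(1)},\dots$ be independent copies of $\xi$, and let $\Pi$
be the projection of $\Hdet$ onto $\Udet$. From any $u^0\in\Udet$, the
algorithm computes
\begin{equation}\label{eq:sgd}
u^{k+1}=\Pi\Bigl(u^k-\frac{\eta_0}{k+1}\,\hg^{\,k}\Bigr),\qquad
\hg^{\,k}:=\hg(u^k,\xi^{(k)}),\qquad k\ge0.
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}

This section bounds the error of \eqref{eq:sgd} in terms of $G$. A direct
estimate of $G$ puts the bound in the form \eqref{eq:target}.

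\subsection{Standing Assumptions}

\begin{assumption}[Strong convexity]\label{ass:cvx}
There is $\mu>0$ such that
$\langle\nabla J(u)-\nabla J(v),u-v\rangle\ge\mu\|u-v\|^2$ for all
$u,v\in\Udet$.
\end{assumption}

Let $M_2,M_4>0$ be any constants such that, for all $u\in\Udet$ and
$0\le n\le N$,
\begin{equation}\label{eq:moments}
\EE|\hp_n|^2\le M_2\bigl(1+V_H(N)\bigr),\qquad
\EE|\hp_n|^4\le M_4\bigl(1+V_H(N)\bigr)^2.
\end{equation}
\citet{hanxu2026} postulate these bounds in their Assumption~5.2, with
constants that may depend on $(N,h,H)$, and remark that they can be derived
when the diffusion is not trained. By \eqref{eq:envelope}, such constants
always exist: one may take $M_2=\EE Z^2$ and $M_4=\EE Z^4$.

\subsection{Gradient Estimates}

The following computation is the one behind Lemma~5.6 of \citet{hanxu2026}. We
keep it as a bound on the second moment instead of passing to the variance.

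\begin{lemma}[Size of the second moment]\label{lem:G}
Under Assumption~\ref{ass:reg},
\[
G^2\le3TL^2\bigl(1+V_H(N)\bigr)\Bigl(1+M_2+\frac{\sqrt{3M_4}}{h}\Bigr).
\]
If $\sigma_u\equiv0$, the term $\sqrt{3M_4}/h$ can be omitted.
\end{lemma}

\begin{proof}
By \eqref{eq:g},
$|\hg_n|^2\le3L^2\bigl(1+|\hp_{n+1}|^2+h^{-1}\xi_n^2|\hp_{n+1}|^2\bigr)$, and
the last term is absent if $\sigma_u\equiv0$. The Cauchy--Schwarz inequality
gives $\EE[\xi_n^2|\hp_{n+1}|^2]\le(3\,\EE|\hp_{n+1}|^4)^{1/2}$. Take
expectations, insert \eqref{eq:moments}, multiply by $h$ and sum over the $N$
layers.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Projected SGD convergence]\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:cvx} hold, let $u^*$ minimise $J$
over $\Udet$, and let $\eta_0\ge1/\mu$. Then the iterates \eqref{eq:sgd}
satisfy, for every $K\ge1$,
\begin{equation}\label{eq:main}
\EE\|u^K-u^*\|^2\le\frac{\eta_0^2G^2}{K}
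\le\frac{1+V_H(N)}{K}\Bigl(C_0+\frac{C_1}{h}\Bigr),
\end{equation}
where $C_0:=3\eta_0^2TL^2(1+M_2)$ and $C_1:=3\eta_0^2TL^2\sqrt{3M_4}$.
\end{theorem}

\begin{proof}
Write $e_k:=u^k-u^*$ and $a_k:=\EE\|e_k\|^2$. Since $\Pi$ is $1$-Lipschitz and
fixes $u^*$,
\begin{equation}\label{eq:proj}
(k+1)\|e_{k+1}\|\le\|(k+1)e_k-\eta_0\hg^{\,k}\|.
\end{equation}
The sample $\xi^{(k)}$ is independent of $u^k$, so Lemma~\ref{lem:grad} gives
$\EE[\hg^{\,k}\mid u^k]=\nabla J(u^k)$ and $\EE\|\hg^{\,k}\|^2\le G^2$. In
particular every $a_k$ is finite. Assumption~\ref{ass:cvx} and
$\langle\nabla J(u^*),e_k\rangle\ge0$ yield
\[
\eta_0\,\EE\langle\hg^{\,k},e_k\rangle
=\eta_0\,\EE\langle\nabla J(u^k),e_k\rangle\ge\eta_0\mu\,a_k\ge a_k.
\]
Squaring \eqref{eq:proj} and taking expectations, we obtain for every $k\ge0$
\begin{equation}\label{eq:key}
(k+1)^2a_{k+1}\le\bigl[(k+1)^2-2(k+1)\bigr]a_k+\eta_0^2G^2
\le k^2a_k+\eta_0^2G^2.
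\end{equation}
Summing over $0\le k<K$ gives $K^2a_K\le K\eta_0^2G^2$. The second inequality
in \eqref{eq:main} is Lemma~\ref{lem:G}.
\end{proof}

The hypotheses of Theorem~5.8 of \citet{hanxu2026} include
Assumptions~\ref{ass:reg} and~\ref{ass:cvx} and the bounds \eqref{eq:moments},
so Theorem~\ref{thm:main} contains their theorem. It also admits
$\eta_0=1/\mu$, and it does not use their bounds on second derivatives, their
boundedness condition on $\sigma$ or their Lipschitz condition on $\nabla J$.
The two corollaries of their theorem follow in the forms below.

\begin{corollary}[Control independent diffusion]
If in addition $\sigma_u\equiv0$, then
$\EE\|u^K-u^*\|^2\le C_0(1+V_H(N))/K$ for every $K\ge1$.
\end{corollary}

\begin{proof}
Combine the first inequality in \eqref{eq:main} with the last statement of
Lemma~\ref{lem:G}.
\end{proof}

\begin{corollary}[Mini batches]
In Theorem~\ref{thm:main}, replace $\hg^{\,k}$ by the average of $M$ samplewise
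gradients at $u^k$, computed from independent trajectories. Put
$\Gamma:=\sup_{u\in\Udet}\|\nabla J(u)\|\le G$. Then, for every $K\ge1$,
\[
\EE\|u^K-u^*\|^2\le\frac{1+V_H(N)}{K}
\Bigl(\eta_0^2\Gamma^2+\frac{C_0}{M}+\frac{C_1}{Mh}\Bigr).
\]
\end{corollary}

\begin{proof}
Given $u^k$, the average has mean $\nabla J(u^k)$ and variance at most $G^2/M$.
Hence \eqref{eq:key} holds with $\Gamma^2+G^2/M$ in place of $G^2$. Sum over
$k$ and apply Lemma~\ref{lem:G}.
\end{proof}

\begin{remark}[Steps that are avoided]
Han and Xu bound the second moment of $\hg$, deduce a variance bound, and then
rebuild a second moment bound from the variance and the Lipschitz constant of
$\nabla J$. The last step adds a term of order $a_k/(k+1)^2$ to their
recursion, which they absorb only for large $k$. Using $G$ directly removes
this term. An inductive proof would still have to treat its start separately,
since a bound $a_k\le A/k$ is unavailable at $k=0$ and cannot be inserted where
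the coefficient of $a_k$ is negative. Inequality~\eqref{eq:key} uses only
$a_k\ge0$, and its weight vanishes at $k=0$. It therefore needs neither a base
case nor the initial distance estimate of \citet{rakhlin2012}.
\end{remark}

\begin{remark}[Scope of the hypotheses]
Lemma~\ref{lem:grad} and Assumption~\ref{ass:cvx} give
$\mu\|u-v\|\le\|\nabla J(u)-\nabla J(v)\|\le2G$ on $\Udet$. The feasible set is
thus compact, as is well known for strongly convex Lipschitz objectives; see,
for example, \citet[Appendix~A]{defeo2026}. Consequently $u^*$ exists, and it
is unique by strong convexity. This also explains why the starting point does
not appear in \eqref{eq:main}. Compactness is forced by the hypotheses of the
original theorem as well, so it is not an added restriction. As in that
theorem, the architecture is fixed: $M_2$, $M_4$ and $\Gamma$ may depend on
$(N,h,H)$, and no uniformity in the depth is claimed.
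\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have reduced the convergence theorem for samplewise training of FSNNs to the
pathwise bound \eqref{eq:envelope} and the telescoping inequality
\eqref{eq:key}. The resulting estimate has explicit constants and holds from
the first iteration. The proof never uses the correlations between layers, so
it applies equally to any noise vector with standard normal marginals.

\end{document}
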